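# Beyond Location Shift: Sharp Pitman Efficiency of Rank Tests for Multiplicative Lifts in Zero-Inflated Revenue

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank tests are recommended for revenue metrics because, under an additive shift, they lose little or nothing to the t-test. Business treatments are usually described differently: they multiply the conversion rate and the spend of converters. We determine the Pitman efficiency that rank tests can guarantee under such lifts. Let $a\in(0,1)$ be the share of the log revenue lift due to conversions. We assume that the lifts are common to finitely many covariate strata and that log spend has finite Fisher information. The benchmark is the optimally weighted, regression-adjusted test of means.

We show that (i) the best worst-case efficiency of rank tests, over spend distributions and numbers of strata, is exactly $4a(1-a)$ for $a\le1/2$ and $1$ for $a\ge1/2$; and (ii) exact permutation tests with gamma scores attain this value, and one of them guarantees $4a(1-a)$ for every $a$ without tuning. Without covariates, the best guarantee of a monotone linear rank test is asymptotic to $8/(3\log(1/a))$ as $a\to0$. For $a\le2/3$, the worst-case efficiency of the zero-trimmed U test tends to $\sqrt{8a^3(1-a)}$ as conversions become rare. We also give a sufficient condition for dominance on totals of dependent repeated measurements.

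## 1 Introduction

The case for rank tests rests on two theorems from the 1950s. Under a location shift, the Mann–Whitney test has Pitman efficiency at least $0.864$ relative to the t-test [2], and the normal scores test has efficiency at least one [3]. An analyst can therefore gain a great deal under heavy tails while risking little elsewhere.

Wei, Nguyen, Zelditch and Chen [1] argue for bringing such tests to business experiments. Three features of these experiments fall outside the classical theorems: (i) revenue is *zero-inflated*, and a treatment changes both how many units convert and how much they spend; (ii) effects are *relative lifts*; (iii) the practical competitor is a *covariate-adjusted* test of means. Wei et al. compare the Mann–Whitney U test (MWU) with the t-test under a shift. They compare their zero-trimmed U test (ZTU) with MWU under a two-part alternative. Neither comparison says whether replacing a test of mean revenue by a rank test is safe.

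We answer this question for multiplicative lifts, in terms of Pitman efficiency and under the model of Section 1.2. The answer depends on the share $a$ of the lift that comes from conversions. Our contributions are:

1) **A gamma rank test with a guarantee.** Tuned to a share $a_0\ge1/2$, it has efficiency at least $1-(a-a_0)^2/(1-a_0)^2$ relative to every mean-based test. At $a=a_0$ it never loses, even to an estimating equation that is given the true stratum means and variances.

2) **A matching impossibility theorem.** For $a<1/2$ and sufficiently many strata, no rank test can guarantee a fixed efficiency above $4a(1-a)$. This includes nonlinear and adaptive rank tests. So ranks can dominate mean-based inference for all stratifications *if and only if at least half of the lift comes from conversions*.

3) **Results for other settings.** Without covariates, we find the dominance threshold for conversion rates up to $3/8$, the rare-conversion worst cases of MWU and of ZTU (for $a\le 2/3$), and the best monotone linear rank guarantee as $a\to0$. For repeated measurements, we prove dominance over mean-based tests of total revenue when the lift in conversion odds is large enough.

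The rest of Section 1 covers earlier work and notation. Section 2 computes the benchmark, Section 3 introduces the rank statistics, and Section 4 states the main theorems. Section 5 evaluates the bounds, and Sections 6 and 7 discuss them. Proofs are in the Appendix.

### 1.1 Related Works

Bounds of Hodges–Lehmann and Chernoff–Savage type are known for many regression, serial and multivariate problems; see the overview in [4] and the optimal transport results in [5]. With covariates, Ghosh et al. [6] obtain the $0.864$ bound for a regression-adjusted rank estimator under an additive effect. Lou et al. [7] compare an adjusted Wilcoxon test with the unadjusted t-test. Scale alternatives behave differently: the normal scores scale test has no positive efficiency bound relative to the F-test [8].

For data with many zeros, two-part, chop-lump and truncated Wilcoxon tests are studied in [9, 10, 11, 12]. The efficiency formulas for zero-inflated data in [12] and [1] compare one rank test with another.

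The closest mathematical result is Paindaveine's Chernoff–Savage theorem for the shape of an elliptical distribution in dimension $d\ge2$ [13]. After a change of variables, its inequality is a limiting case of our Theorem 3: one stratum, a vanishing conversion rate, $a=a_0$, and gamma shape $d/2$. We treat arbitrary conversion rates, heterogeneous strata and a misspecified share, and we find the exact loss where dominance fails. Our Lemma 2 is proved in the elementary style of Gastwirth and Wolff [14]. Theorem 7 uses a sharp inequality of Del Pino and Dolbeault [15].

Methods that estimate a score from the outcome values [16, 17] are not rank tests, and our impossibility results do not apply to them.

### 1.2 Problem Setup and Preliminaries

We observe $n$ independent copies of $(Z,W,Y)$. The treatment $Z$ is Bernoulli with mean $\pi\in(0,1)$. It is independent of the stratum $W\in\{1,\dots,K\}$, where $P(W=s)=\omega_s>0$. Revenue is $Y\ge0$, and $C=1\{Y>0\}$ indicates conversion.

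***Population***: Stratum $s$ has conversion rate $p_s=1-q_s\in(0,1)$ and spend distribution $F_s\in\mathcal F$. Here $\mathcal F$ consists of the laws of positive variables $V$ such that $\log V$ has an absolutely continuous density $f_0$ with finite Fisher information. No moments are required. Write $c_F$ for the coefficient of variation, with $c_F=\infty$ if $EV^2=\infty$, and put
$$\psi_F(u)=-(f_0'/f_0)\big(\log F^{-1}(u)\big),\qquad 0<u<1.$$

***Lift***: Fix $a\in(0,1)$, and let $b=1-a$ and $r=a/b$. Given $Z=z$ and $W=s$,
$$P(C=1)=p_se^{at},\qquad (Y\mid C=1)\sim e^{bt}V,\quad V\sim F_s,\qquad t=(z-\pi)\delta. \tag{1}$$
Treatment multiplies mean revenue by $e^\delta$. Centering at $\pi$ fixes the baseline between the two arms. The share $a$ plays the role of the direction of the compound alternative in [1, Theorem 1]. With $U=F_W(Y)$, the score at $\delta=0$ is $(Z-\pi)\ell$, where
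$$\ell=a\,\frac{C-p_W}{q_W}+b\,C\,\psi_{F_W}(U). \tag{2}$$
Expectations and $L^2$ norms of random variables refer to $\delta=0$.

***Slope***: Fix a level $\alpha\in(0,1)$, with $z_\alpha=\Phi^{-1}(1-\alpha)$, and take $\delta=\nu/\sqrt{n\pi(1-\pi)}$. A test has slope $\lambda$ if its power tends to $\Phi(\nu\lambda-z_\alpha)$ for every $\nu\ge0$. Pitman efficiency is a ratio of squared slopes.

***Rank Test***: A rank test is any sequence of possibly randomized tests based on $(Z_i,W_i,C_i)$ and the pooled ranks of the $Y_i$. In our impossibility results it may also know $a$, $\pi$ and all $\omega_s,p_s$. This class includes MWU, ZTU and the doubly robust U test of [1] with the indicator kernel.

## 2 Estimating Equation

Call a test *mean-based* if it is asymptotically equivalent to the standardized statistic
$$\sum_i (Z_i-\pi)\,\beta(W_i)\{Y_i-m(W_i)\}, \tag{3}$$
for some functions $\beta,m$ that give the summand finite positive variance. Examples are the t-test, regression adjustment, CUPED [18] and weighted estimating equations [19].

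Let $\mu(W)$ and $\sigma^2(W)$ be the conditional mean and variance of $Y$. The slope of (3) is $E[\beta\mu]/\|\beta(Y-m)\|$ (Appendix A.1). By Cauchy–Schwarz, its square is at most
$$\Lambda=E\frac{\mu(W)^2}{\sigma^2(W)}=\sum_s\frac{\omega_sp_s}{c_{F_s}^2+q_s}, \tag{4}$$
where strata with infinite variance contribute zero. When $\Lambda>0$, equality holds for $m=\mu$ and $\beta=\mu/\sigma^2$.

We use $\Lambda$ as the benchmark. A test with positive slope $\lambda$ has **efficiency** $\lambda^2/\Lambda$, which is infinite if $\Lambda=0$. A general test need not have a slope. It has *efficiency at least $e$* if its asymptotic level is at most $\alpha$ and
$$\liminf_{n\to\infty}\ \text{power}\ \ge\ \Phi(\nu\sqrt{e\Lambda}-z_\alpha)\qquad\text{for all }\nu>0.$$
For $K=1$ the benchmark is the t-test, and we drop the index $s$.

## 3 Rank Statistics

### 3.1 Efficiency of Linear Rank Tests

A *score function* is a continuous, nonnegative, nondecreasing and nonzero $J\in L^2(0,1)$. For $K=1$, its linear rank test gives nonconverters the score $0$. The converter of ascending rank $R$ among all $M$ converters receives $J(R/(M+1))$. The test compares mean scores between arms. With $I_J(F)=\int_0^1J\psi_F$, its efficiency is (Appendix A.2)
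$$e_J(F)=\frac{\big(a\int J+b\,I_J(F)\big)^2\,(c_F^2+q)}{\int J^2-p(\int J)^2}. \tag{5}$$

When standardized by their null variances, ZTU corresponds to $J(u)=u$ and tie-adjusted MWU to $J(u)=q/2+pu$.

**Theorem 1.** *Let $K=1$. Then*
$$\lim_{p\to0}\inf_{F\in\mathcal F}e_{\rm MWU}(F)=a^2,$$
*and, for $a\le2/3$,*
$$\lim_{p\to0}\inf_{F\in\mathcal F}e_{\rm ZTU}(F)=\sqrt{8a^3(1-a)}.$$

The proof is in Appendix D.1. At $a=1/2$, trimming zeros raises the worst case from $0.25$ to $0.707$. The next test raises it to one.

### 3.2 Gamma Rank Test

Let $G_k$ be the gamma distribution function with shape $k$ and unit scale. Choose a design share $a_0\in(0,1)$ and put $\kappa=a_0/(1-a_0)$.

**Algorithm 1: the test $\mathrm{GR}(a_0)$.**

1. In stratum $s$, pool the arms. If there are $n_s$ units and $M_s$ converters, set $\hat k_s=\kappa(n_s+1)/(n_s-M_s+1)$.
2. Give nonconverters the score $S_i=0$. Give the converter of within-stratum rank $R_i$ the score $S_i=G_{\hat k_s}^{-1}(R_i/(M_s+1))$. Break any ties at random.
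3. Compute $\sum_iZ_i(S_i-\bar S_{W_i})$, where $\bar S_s$ is the mean score in stratum $s$.
4. Reject if the upper-tail p-value, obtained by permuting $Z$ within strata, is at most $\alpha$.

The scores do not involve $Z$. The test therefore has level at most $\alpha$ at every sample size whenever the arms have the same conditional law of $Y$ given $W$.

The shape $\hat k_s$ estimates $\kappa/q_s$. To see why this is the right value, take $K=1$, $k=r/q$ and $F=G_k$. Then $\psi_F=G_k^{-1}-k$, and (2) becomes
$$\ell=b(Y-EY),\qquad \|\ell\|^2=\Lambda. \tag{6}$$
The t-test is optimal at this population, so any dominating test must agree with it there. For $a_0=1/2$ and rare conversions, the scores are close to Savage's exponential scores [20], applied to the converters.

The following inequality controls the test at all other distributions. Write $I_k$ for $I_J$ with $J=G_k^{-1}$.

**Lemma 2.** *For every $k\ge1$ and $F\in\mathcal F$,*
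$$I_k(F)\ge\frac{2}{c_F^2+1/k}.$$
*For $k>1$, equality holds if and only if $F$ is a gamma law of shape $k$.*

The proof is in Appendix B.1.

## 4 Rank Statistics versus Estimating Equation

### 4.1 Efficiency with Covariate Adjustment

**Theorem 3 (Guarantee).** *Let $1/2\le a_0<1$. For every population of Section 1.2 and every $a\in(0,1)$, the efficiency of $\mathrm{GR}(a_0)$ is at least*
$$1-\Big(\frac{a-a_0}{1-a_0}\Big)^2. \tag{7}$$
*In particular, $\mathrm{GR}(1/2)$ has efficiency at least $4a(1-a)$. At $a=a_0$ the efficiency exceeds one unless every $F_s$ is a gamma law of shape $\kappa/q_s$, in which case it equals one.*

The proof is in Appendix B.2. The strata may have unrelated spend distributions, and the test estimates no means, variances or densities of spend.

Define
$$e^*(a)=\begin{cases}4a(1-a),&0<a\le1/2,\\ 1,&1/2\le a<1.\end{cases}$$

**Theorem 4 (Optimality among all rank tests).** *Let $a,p\in(0,1)$ and $e>e^*(a)$. There is a $K$ such that, for $K$ equally likely strata with conversion rate $p$, no rank test has efficiency at least $e$ for all $F_1,\dots,F_K\in\mathcal F$.*

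The proof is in Appendix C.1. Together, the theorems show that $e^*(a)$ is the best guarantee valid for every stratification, and that $\mathrm{GR}(\max\{a,1/2\})$ attains it.

They also settle a case with unknown share. If $a$ is only known to lie in $[a_1,1-a_1]$, with $0<a_1\le1/2$, then $\mathrm{GR}(1/2)$ attains the best possible guarantee $4a_1(1-a_1)$. For $a\in[1/3,2/3]$ this is $8/9$.

Continuous covariates can be handled by stratifying finely enough.

**Corollary 5.** *Suppose (1) holds given $W\in\mathbb R^d$, with $F_w\in\mathcal F$, $p(w)>0$ and $\sup_wp(w)<1$. Assume $EY^2<\infty$ and $E[p(W)\int\psi_{F_W}^2]<\infty$. Take nested finite partitions generating the Borel sets. For $a_0\ge1/2$, let $\lambda_j$ be the slope of $\mathrm{GR}(a_0)$ on the $j$th partition. Then $\liminf_j\lambda_j^2$ is at least (7) times $E[\mu(W)^2/\sigma^2(W)]$.*

The benchmark here allows arbitrary functions $\beta,m$ of the full covariate. The proof is in Appendix B.2.

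### 4.2 Efficiency without Covariates

A threshold persists when the competitor is the plain t-test.

**Theorem 6.** *Let $K=1$ and $a_p=(1-p)/(2-p)$.*

*(i) If $a<a_p$, no rank test has efficiency at least one for all $F\in\mathcal F$.*

*(ii) If $a\ge a_p$ and $p\le3/8$, then $\mathrm{GR}(a)$ has efficiency at least one for all $F\in\mathcal F$.*

The proof is in Appendix C.2. The condition $a\ge a_p$ says that, to first order, the lift in conversion odds is at least the lift in spend.

When nearly all of the lift is in spend, the best guarantee of a linear rank test decays logarithmically.

**Theorem 7.** *Let $K=1$ and fix $p\in(0,1)$. As $a\to0$,*
$$\sup_J\ \inf_{F\in\mathcal F}e_J(F)=\frac{8+o(1)}{3\log(1/a)},$$
*where the supremum is over score functions.*

The proof is in Appendix D.2. The leading term of the optimal score is a truncation of $(1-u)^{-1/2}$. In the least favorable laws, a fraction of converters has Pareto-type spend with tail index four and the rest spend almost nothing.

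### 4.3 Efficiency with Repeated Measurement

Suppose each unit is observed for $T$ periods. Let $N$ be the number of periods with a purchase, with $P(N>0)>0$, and let $Y$ be total revenue. Given $W=s$ and $N=j\ge1$, let $Y$ have an arbitrary baseline law $F_{s,j}\in\mathcal F$. No independence over time is assumed.

Replace (1) by the following lift, for a given $k>0$. The probability $P(N=j\mid W=s)$ is multiplied by $e^{kjt}$ and renormalized. Given $(W,N)$, revenue is multiplied by $e^t$. With independent periods, for example, this adds $kt$ to every period's log odds of purchase.

Modify Algorithm 1 by ranking $Y$ within each cell $(W,N)=(s,j)$, $j\ge1$, and using the scores $G_{kj}^{-1}$ there. Centering and permutation are still done within $W$.

**Theorem 8.** *If $k\,P(N=0\mid W=s)\ge1$ for every $s$, the slope of this test is at least that of every mean-based test (3) of total revenue.*

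The proof is in Appendix B.3. The competitors include generalized estimating equations with independent or exchangeable working correlation and time-constant working means and variances.

## 5 Numerical Results

Table 1 evaluates the formulas. The first two rows are exact infima for one stratum as $p\to0$. The last two hold for all conversion rates and stratifications.

**Table 1: Guaranteed efficiency relative to the best mean-based test**

| Conversion share $a$ | 0.1 | 0.25 | 1/3 | 0.5 | 2/3 |
|---|---|---|---|---|---|
| MWU | 0.010 | 0.063 | 0.111 | 0.250 | 0.444 |
| ZTU | 0.085 | 0.306 | 0.444 | 0.707 | 0.889 |
| $\mathrm{GR}(1/2)$, bound (7) | 0.360 | 0.750 | 0.889 | 1 | 0.889 |
| Best possible, $e^*(a)$ | 0.360 | 0.750 | 0.889 | 1 | 1 |

Large losses also occur at familiar distributions. For exponential spend and $p\to0$, formula (5) gives $2a^2$ for MWU, $3(1+a)^2/8$ for ZTU, and $1$ for $\mathrm{GR}(1/2)$.

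## 6 Discussion

### 6.1 Application

A choice between ranks and means should depend on how the treatment is expected to work, as well as on the tails of revenue. If conversions and spend contribute comparably, $\mathrm{GR}(1/2)$ risks little. If the effect is mostly on spend, no rank test has a comparable guarantee across stratifications.

The design share must be fixed before treatment labels are used. The level is exact under the null of no distributional effect, which is stronger than equality of means. The power results are local and asymptotic, and we report no simulations or live experiments.

### 6.2 Theoretical Development

The loss below the threshold comes from *near-zero purchases*. A mean treats these as zeros. A rank test cannot tell how many of its converters are of this kind, and trimming exact zeros does not remove them. A large enough conversion lift makes these units informative, which offsets the loss.

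We leave open the threshold without covariates when $p>3/8$. Theorems 3 and 6 give dominance for $a\ge1/2$ and rule it out for $a<a_p$.

## 7 Conclusion

Under common multiplicative lifts, rank tests can dominate covariate-adjusted tests of mean revenue in Pitman efficiency, for all spend laws in $\mathcal F$ and all stratifications, exactly when $a\ge1/2$. Below this threshold the best guarantee is $4a(1-a)$. Gamma rank tests attain both values.

## Appendix A: Asymptotics of Rank Tests

### A.1 Local Power

The location family of $\log V$ is differentiable in quadratic mean [21, Section 12.2], and hence so is (1). Put
$$X_n(g)=\frac{1}{\sqrt{n\pi(1-\pi)}}\sum_i(Z_i-\pi)\,g_i,$$
where $g_i$ is a square-integrable function of unit $i$ that does not involve $Z_i$. By [22, Theorem 7.2], the log likelihood ratio is
$$\nu X_n(\ell)-\tfrac12\nu^2\|\ell\|^2+o_P(1). \tag{8}$$
By Le Cam's third lemma, a test that rejects when $X_n(g)/\|g\|+o_P(1)>z_\alpha$ has slope $E[g\ell]/\|g\|$.

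If $EV^2<\infty$, integration by parts gives
$$\int F^{-1}\psi_F=-\int e^xf_0'(x)\,dx=EV. \tag{9}$$
Thus $E[Y\ell\mid W]=\mu(W)$ in strata with finite variance. Since $E[\ell\mid W]=0$, this gives the slope in Section 2.

Let $f$ be the density of $V$, and put $h_F(u)=-\int_0^u\psi_F$. Then $h_F(F(v))=vf(v)$ and $h_F(0)=h_F(1)=0$. For a score function $J$,
$$I_J(F)=\int_0^1h_F\,dJ=\int vf(v)^2J'(F(v))\,dv, \tag{10}$$
where the last form requires $J$ to be locally absolutely continuous. The boundary term at $0$ vanishes because $J$ is bounded there. The term at $1$ vanishes because $J(u)^2h_F(u)^2\le\int_u^1J^2\int_u^1\psi_F^2$. In particular, $I_J(F)\ge0$.

### A.2 Linearization

**Lemma A1.** *Split the converters into finitely many cells, each within one stratum, as in Algorithm 1 or Section 4.3. In each cell use either a fixed score function $J$, or $G_{\hat k}^{-1}$ with $\hat k\to k\in(0,\infty)$ in probability and $\hat k$ free of $Z$. In the second case put $J=G_k^{-1}$. Let $S=C\,J(U)$, with $J$ and $U$ defined by the unit's cell, and $g=S-E[S\mid W]$. Then the permutation test has slope $E[g\ell]/\|g\|$.*

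*Proof.* Work under $\delta=0$. In a cell of size $M$, the empirical law of the assigned scores converges weakly in probability to the law of $J(U)$. Every score function satisfies
$$\frac1M\sum_{j=1}^MJ\Big(\frac j{M+1}\Big)^2\le\Big(1+\frac1M\Big)\int J^2.$$
Also $\int(G_k^{-1})^2=k+k^2$ is continuous in $k$. So the second moments converge, and convergence holds in the quadratic Wasserstein distance. The empirical law of the $J(U_i)$ has the same limit in this distance.

The two lists are in the same order. Their mean squared difference is therefore their squared Wasserstein distance, and it tends to zero. After centering,
$$n^{-1}\sum_i(S_i-\bar S_{W_i}-g_i)^2\to0\quad\text{in probability}. \tag{11}$$
The statistic equals $\sum_i(Z_i-\pi)(S_i-\bar S_{W_i})$. The $Z_i$ are independent of the pooled data, so Chebyshev's inequality shows that the normalized statistic is $X_n(g)+o_P(1)$.

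By (11), the within-stratum variances of the scores converge, and $\max_i(S_i-\bar S_{W_i})^2/n\to0$ in probability. The treated fractions tend to $\pi$. The central limit theorem for sampling without replacement [23] then shows that the normalized permutation critical value tends to $z_\alpha\|g\|$. Appendix A.1 completes the proof. ∎

Under (1), in a single stratum,
$$E[g\ell]=p\Big(a\int J+bI_J(F)\Big),\qquad Eg^2=p\int J^2-p^2\Big(\int J\Big)^2. \tag{12}$$
Together with (4), this proves (5).

### A.3 Construction of Spend Distributions

Let $\eta(u)=\{u(1-u)\}^{3/4}$. Then $\eta'\in L^2$ and $\int1/\eta<\infty$.

**Lemma A2.** *Let $h\ge0$ be absolutely continuous on $[0,1]$, with $h(0)=h(1)=0$ and $h'\in L^2$.*

*(i) For each $\varepsilon>0$ there is $F_\varepsilon\in\mathcal F$, with compact support in $(0,\infty)$, such that $\psi_{F_\varepsilon}=-h'-\varepsilon\eta'$.*

*(ii) Let $Q$ be a continuous square-integrable quantile function. Suppose that, for some $u_0\in[0,1)$, we have $Q=h=0$ on $(0,u_0]$. Suppose that on $(u_0,1)$, $Q$ is $C^1$ with $Q,Q'>0$ and $h=Q/Q'$. Then, as $\varepsilon\to0$, $c_{F_\varepsilon}$ tends to the coefficient of variation of $Q$, and $I_J(F_\varepsilon)\to-\int Jh'=\int h\,dJ$.*

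*Proof.* Define the quantile function $Q_\varepsilon$ by $(\log Q_\varepsilon)'=1/(h+\varepsilon\eta)$. This derivative is integrable, so $\log Q_\varepsilon$ is bounded. The density of log spend at its $u$th quantile is $h(u)+\varepsilon\eta(u)$. It is absolutely continuous, vanishes at the ends of its support, and has the stated score. This proves (i).

For (ii), choose $u_1\in(u_0,1)$ and normalize so that $Q_\varepsilon(u_1)=Q(u_1)$. Then $Q_\varepsilon\le\max\{Q,Q(u_1)\}$. Monotone convergence gives $Q_\varepsilon\to Q$ on $(u_0,1)$. Monotonicity in $u$ then gives $Q_\varepsilon\to0$ on $(0,u_0]$. The first two moments converge by dominated convergence. Finally, $\psi_{F_\varepsilon}\to-h'$ in $L^2$. ∎

Thus a lower bound on (5) that holds throughout $\mathcal F$ also holds at such a $Q$.

### A.4 Limits of Arbitrary Rank Tests

Take finitely many populations with common $(\omega_s,p_s)$. Under $\delta=0$, realize them on one probability space by $Y_i=C_iF_{W_i}^{-1}(U_i)$, with independent uniform $U_i$.

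**Lemma A3.** *Suppose the pooled ranks are the same in all these populations, and fix $\nu=1$. For any rank test of asymptotic level at most $\alpha$, there is a subsequence along which its power in the population with score $\ell$ tends to $E[\phi L(\ell)]$. Here $\phi\in[0,1]$ is one random variable with $E\phi\le\alpha$, and*
$$L(g)=\exp\{X(g)-\|g\|^2/2\},$$
*where $X$ is a centered Gaussian process on the span of the scores with $EX(g)X(g')=\langle g,g'\rangle$.*

*Proof.* The conditional rejection probability $\phi_n$ is the same random variable in every population. By tightness and the central limit theorem, $(\phi_n,X_n)$ converges in law along a subsequence to some $(\phi,X)$. Apply (8) and the general form of Le Cam's third lemma [22, Theorem 6.6]. ∎

For $g\neq0$, the Neyman–Pearson lemma gives
$$E[\phi L(g)]\le\Phi(\|g\|-z_\alpha), \tag{13}$$
with equality only if $\phi=1\{X(g)>z_\alpha\|g\|\}$ almost surely.

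## Appendix B: Efficiency of the Gamma Rank Test

### B.1 Proof of Lemma 2

By (10), $I_k(F)>0$. We may therefore assume $EV^2<\infty$. Let $\Gamma=G_k^{-1}(F(V))$, which has law $G_k$, and define
$$H(v)=E\Big[\Big(1-\frac{k-1}{\Gamma}\Big)1\{V>v\}\Big].$$
The gamma density $g_k$ satisfies $-g_k'(x)=(1-(k-1)/x)g_k(x)$. Hence $H(v)=g_k(G_k^{-1}(F(v)))$ on $D=\{v:0<F(v)<1\}$. Outside $D$, $H$ is $0$ or $1$. In particular, $H\ge0$.

By (10), $I_k(F)=\int_Dvf^2/H$. Cauchy–Schwarz gives
$$(EV)^2=\Big(\int_Dvf\Big)^2\le I_k(F)\int_0^\infty vH(v)\,dv.$$
Apply Tonelli's theorem to each term of $H$. The second integral is finite because $H\ge0$. We obtain
$$2\int_0^\infty vH=EV^2-(k-1)E\frac{V^2}{\Gamma}\le EV^2-\frac{k-1}{k}(EV)^2=(EV)^2\Big(c_F^2+\frac1k\Big).$$
The inequality uses $(EV)^2\le E\Gamma\cdot E[V^2/\Gamma]$. The two displays prove the bound.

For $k>1$, equality forces $V$ to be a constant multiple of $\Gamma$. Conversely, in that case $I_k=k$ and $c_F^2=1/k$. ∎

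### B.2 Proofs of Theorem 3 and Corollary 5

Here $\kappa\ge1$. Put
$$k_s=\kappa/q_s>1,\qquad x_s=k_sc_{F_s}^2,\qquad \iota_s=I_{k_s}(F_s)/k_s.$$
Apart from the factor $\omega_s$, stratum $s$ contributes
$$bp_sk_s(r+\iota_s),\qquad p_sk_s(1+\kappa),\qquad \frac{p_sk_s}{x_s+\kappa}$$
to $E[g\ell]$, $\|g\|^2$ and $\Lambda$ respectively, by (12) and (4).

Let $\bar\iota$ and $\tau$ be the averages of $\iota_s$ and $1/(x_s+\kappa)$, with weights proportional to $\omega_sp_sk_s$. The efficiency is
$$\frac{b^2(r+\bar\iota)^2}{(1+\kappa)\tau}. \tag{14}$$
We may assume $\tau>0$. Lemma 2 and Cauchy–Schwarz give
$$2\iota_s+(\kappa-1)\ \ge\ \frac4{1+x_s}+(\kappa-1)\ \ge\ \frac{(1+\kappa)^2}{x_s+\kappa}.$$
This is linear in the two quantities being averaged. Therefore
$$2(r+\bar\iota)\ge(2r+1-\kappa)+(1+\kappa)^2\tau.$$
If $2r+1-\kappa\ge0$, the arithmetic–geometric mean inequality bounds (14) below by
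$$b^2(1+\kappa)(2r+1-\kappa)=1-b^2(r-\kappa)^2=1-\Big(\frac{a-a_0}{1-a_0}\Big)^2.$$
Otherwise this bound is negative and holds trivially.

At $a=a_0$, equality requires equality in Lemma 2 in every stratum. For those gamma laws $x_s=\iota_s=1$, and (14) equals one. This proves Theorem 3. ∎

For Corollary 5, note that all conversion probabilities are multiplied by the same factor. Hence (1) holds in each cell of a partition. The cell's spend law is the $p(W)$-weighted mixture of the $F_W$. It lies in $\mathcal F$ by convexity of Fisher information.

Theorem 3 therefore applies with benchmark $\Lambda_j=E[\mu_j^2/\sigma_j^2]$, where $\mu_j,\sigma_j^2$ are the conditional moments given the partition. Martingale convergence gives $\mu_j\to\mu(W)$ and $\sigma_j^2\to\sigma^2(W)>0$ almost surely. By Fatou's lemma, $\liminf\Lambda_j\ge E[\mu^2/\sigma^2]$. ∎

### B.3 Proof of Theorem 8

The expansion (8) holds with
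$$\ell=k(N-E[N\mid W])+C\,\psi_{F_{W,N}}(U).$$
The limiting rank score is $S=C\,G_{kN}^{-1}(U)$. Work first within one stratum. Put $A_j=I_{kj}(F_{s,j})$ and $A_0=0$. Then
$$E[S\ell]=k^2\operatorname{Var}N+EA_N,\qquad \operatorname{Var}S=k^2\operatorname{Var}N+kEN.$$

Let $Y'=\beta Y$ have finite variance. Write $\mu_j,\sigma_j^2$ for its mean and variance given $N=j$. By (9),
$$E[Y'\ell]=k\operatorname{Cov}(N,\mu_N)+E\mu_N.$$
The hypothesis implies $k\ge1$. For $j\ge1$ and $\beta\ne0$, Lemma 2 gives
$$2A_j\ge\frac{4\mu_j^2}{\sigma_j^2+\mu_j^2/(kj)}\ge4\mu_j-\sigma_j^2-\frac{\mu_j^2}{kj}.$$
The outer inequality also holds for $\beta=0$. With $d_j=kj-\mu_j$, it follows that
$$\begin{aligned}
&\{2E[S\ell]-\operatorname{Var}S\}-\{2E[Y'\ell]-\operatorname{Var}Y'\}\\
&\qquad=\operatorname{Var}d_N+E[2A_N+\sigma_N^2-2\mu_N-kN]\\
&\qquad\ge\operatorname{Var}d_N-E\Big[\frac{d_N^2}{kN};\,N>0\Big].
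\end{aligned}$$
Since $d_0=0$, Cauchy–Schwarz gives $\operatorname{Var}d_N\ge P(N=0)\,Ed_N^2\ge Ed_N^2/k$. The last line is therefore nonnegative.

Now average over strata. Let $g=S-E[S\mid W]$ and $g'=\beta(W)(Y-m(W))$. Since $\|g'\|^2\ge E\operatorname{Var}(g'\mid W)$,
$$\frac{(E[g\ell])^2}{\|g\|^2}\ge2E[g\ell]-\|g\|^2\ge2E[g'\ell]-\|g'\|^2.$$
Maximizing the right side over multiples of $g'$ gives the squared slope of (3). As $E[g\ell]>0$, the theorem follows. ∎

## Appendix C: Efficiency Bounds for All Rank Tests

### C.1 Proof of Theorem 4

For $a\ge1/2$, take $K=1$ and $F=G_{r/q}$. Equations (6) and (13) rule out any efficiency above one.

Let $a<1/2$, so that $r<1$, and fix $e>4ab$. We mix two kinds of strata that a rank test cannot tell apart under the null.

*Step 1: the populations.* Put $k=1/q$ and $\psi=G_k^{-1}-k$, so that $\int\psi^2=k$. Lemma A2 gives compactly supported laws $F^{(0)},F^{(1)}$ with scores $-\varepsilon\eta'$ and $\psi-\varepsilon\eta'$. The squared coefficient of variation $c_\varepsilon^2$ of $F^{(1)}$ tends to $q$ as $\varepsilon\to0$.

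For $B\in\{0,1\}^K$, give stratum $s$ the law $F^{(B_s)}$, rescaled by a factor depending only on $s$. Choose these factors so that, for every $B$, the supports are disjoint and increase with $s$. The pooled ranks then do not depend on $B$, so Lemma A3 applies. Rescaling changes neither $\psi_F$ nor $c_F$.

With $\bar B=K^{-1}\sum_sB_s$, the scores and benchmarks satisfy
$$\ell_B=\bar\ell+\sum_s(B_s-r)\chi_s,\qquad \Lambda_B\ge\frac{\bar Bp}{c_\varepsilon^2+q},$$
where
$$\bar\ell=a\frac{C-p}q+bC\,(r\psi-\varepsilon\eta')(U),\qquad \chi_s=bC\,\psi(U)\,1\{W=s\}.$$
The $\chi_s$ are orthogonal, with squared norm $d/K$, where $d=b^2pk$.

The norm of $\bar\ell$ does not depend on $K$. As $\varepsilon\to0$,
$$\|\bar\ell\|^2\to\frac{a^2p}q+a^2pk=\frac{2a^2p}{q},\qquad \frac{rp}{c_\varepsilon^2+q}\to\frac{rp}{2q}.$$
The ratio of these limits is $4a^2/r=4ab<e$. Fix $\varepsilon$ so that
$$\|\bar\ell\|^2<\frac{e\,rp}{c_\varepsilon^2+q}. \tag{15}$$

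*Step 2: average power.* Let the $B_s$ be independent Bernoulli$(r)$ variables, and let $B'$ be an independent copy of $B$. The Gaussian moment generating function gives
$$E\frac{(E_BL(\ell_B))^2}{L(\bar\ell)}=E_{B,B'}\,e^{\langle\ell_B-\bar\ell,\ \ell_{B'}-\bar\ell\rangle}=\Big(Ee^{(B_1-r)(B_1'-r)d/K}\Big)^K\le e^{d^2/(2K)}.$$
The last step is Hoeffding's lemma for a centered variable in $[-1,1]$. By Cauchy–Schwarz,
$$E\,|E_BL(\ell_B)-L(\bar\ell)|\le\big(e^{d^2/(2K)}-1\big)^{1/2}.$$
By (13), the limiting power of any rank test, averaged over $B$, is at most
$$\Phi(\|\bar\ell\|-z_\alpha)+\big(e^{d^2/(2K)}-1\big)^{1/2}.$$

*Step 3: contradiction.* Efficiency at least $e$ in every population would make this average at least
$$E_B\,\Phi\Big(\sqrt{e\bar Bp/(c_\varepsilon^2+q)}-z_\alpha\Big).$$
As $K\to\infty$, $\bar B\to r$ in probability. By (15), the lower bound exceeds the upper bound for large $K$. Neither bound depends on the test. ∎

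### C.2 Proof of Theorem 6

Put $k=r/q$. The condition $a\ge a_p$ is equivalent to $k\ge1$. With $x=kc_F^2$ and $\iota=I_k(F)/k$, formula (5) shows that $\mathrm{GR}(a)$ has efficiency
$$\frac{(r+\iota)^2(x+r)}{(1+r)^3}. \tag{16}$$

*(ii)* Assume $x<\infty$. By Lemma 2, $\iota\ge2/(1+x)$. Direct expansion gives
$$\{r(1+x)+2\}^2(x+r)-(1+r)^3(1+x)^2=(x-1)^2(r^2x+r^2+r-1).$$
Since $r\ge q\ge5/8$, we have $r^2+r-1>0$. So (16) is at least one.

*(i)* Suppose a rank test has efficiency at least one throughout $\mathcal F$. Apply Lemma A3 to $G_k$ and an arbitrary $F\in\mathcal F$, with scores $\ell_G$ and $\ell_F$. By (6), equality holds in (13) for $g=\ell_G$. Hence $\phi=1\{X(\ell_G)>z_\alpha\|\ell_G\|\}$ almost surely.

Since $\ell_G$ is a positive multiple of the centered gamma score, the limiting power at $F$ is that of $\mathrm{GR}(a)$. It remains to find $F$ for which (16) is below one when $k<1$.

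Let $\Gamma\sim G_k$, and consider $V_t=(\Gamma-t)_+$ for small $t>0$. At $u=G_k(v)$, put $h(u)=(v-t)_+g_k(v)$. Its derivative in $u$ is
$$\Big\{1+(v-t)\Big(\frac{k-1}v-1\Big)\Big\}1\{v>t\},$$
which is square integrable. So Lemma A2(ii) applies to the quantile function of $V_t$.

The limiting value of $I_k$ is $\int h\,dG_k^{-1}=EV_t$. Hence $\iota=EV_t/k=1+O(t)$.

Write $V_t=\Gamma-t+D_t$, where $D_t=(t-\Gamma)_+$. Then $ED_t$ is asymptotic to a positive multiple of $t^{k+1}$. Both $E[\Gamma D_t]$ and $ED_t^2$ are at most $t\,ED_t$. Therefore
$$\operatorname{Var}V_t=k(1-\theta),\qquad \theta=2ED_t\,(1+O(t)),\qquad x=\frac{1-\theta}{\iota^2}.$$
The function $\iota\mapsto(r+\iota)^2(r+\iota^{-2})/(1+r)^3$ has value one and derivative zero at $\iota=1$. So (16) equals
$$1-\frac{\theta}{1+r}+O(t^2).$$
Since $\theta$ has order $t^{k+1}$ and $k<1$, this is below one for small $t$. Lemma A2 supplies the required $F\in\mathcal F$. ∎

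## Appendix D: Worst-Case Efficiency of Linear Rank Tests

Throughout this appendix, $K=1$ and $\bar u=1-u$.

### D.1 Proof of Theorem 1

*Scores.* Let $n_z$ and $\hat p_z$ be the size and conversion rate of arm $z$, and put $\hat p=\max(\hat p_0,\hat p_1)$. Let $D$ be the centered Mann–Whitney count among the $M$ converters. ZTU discards zeros until a fraction $\hat p$ of each arm remains. Up to sign and negligible rounding, its statistic is
$$D+\tfrac12n_0n_1\hat p\,(\hat p_1-\hat p_0).$$
The linear rank statistic with $J(u)=u$ is
$$\frac D{M+1}+\frac{n_0n_1}{2n}(\hat p_1-\hat p_0).$$
Since $n\hat p/(M+1)\to1$ in probability, the first divided by $M+1$ differs from the second by $o_P(\sqrt n)$.

For MWU, subtract the midrank of the zeros and divide by $n$. The converter scores then differ from $q/2+pR/(M+1)$ by $o_P(1)$, uniformly in $R$.

Put $A=\int vf^2$ and $y=1/(1+c_F^2)$. We may assume $y>0$.

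*MWU.* By (5) and (10),
$$e_{\rm MWU}=\frac{(a+2bpA)^2(c_F^2+q)}{q+p^2/3}\ge\frac{a^2q}{q+p^2/3}.$$
For fixed $F$, the efficiency tends to $a^2(1+c_F^2)$ as $p\to0$. Since $c_F$ can be arbitrarily small, the first claim follows.

*ZTU.* By (5) and (10),
$$e_{\rm ZTU}=\frac{3(a/2+bA)^2}{y}\cdot\frac{1-py}{1-3p/4}.$$
The last factor tends to one uniformly in $F$.

Both $A$ and $y$ are scale invariant, so rescale to make $EV=EV^2=y$. With $f_*(v)=\tfrac32y(1-v/2)_+$,
$$A\ge2\int vff_*-\int vf_*^2\ge3y\Big(y-\frac y2\Big)-\frac34y^2=\frac34y^2.$$

This bound is sharp for $y\le2/3$. To see this, apply Lemma A2 to $Q=(1-(\bar u/\rho)^\theta)_+$, with $0<\rho\le1$ and $0<\theta<1/2$. Here $h=(\rho^\theta\bar u^{1-\theta}-\bar u)_+/\theta$ has a square-integrable derivative, and
$$A=\frac{\rho^2}{2(2-\theta)},\qquad y=\frac{\rho(1+2\theta)}{2(1+\theta)}.$$
As $\theta\uparrow1/2$, these tend to $\rho^2/3$ and $2\rho/3$.

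Finally, $3(a/2+3by^2/4)^2/y$ is minimized at $y^2=2a/(9b)$, with value $\sqrt{8a^3b}$. The minimizer is at most $2/3$ when $a\le2/3$. ∎

### D.2 Proof of Theorem 7

Put $L=2\log(1/a)$ and $\gamma=4/\sqrt3$. We show that the value is $(\gamma^2+o(1))/L$.

**Upper bound.** Normalize $J$ so that $\int J^2-p(\int J)^2=1$. Then $\int J\le q^{-1/2}$ and $\int(J-\int J)^2\le1$. Suppose $e_J(F)\ge e$ for all $F\in\mathcal F$.

For $0<\rho\le1$, take $Q_\rho=((\rho/\bar u)^{1/4}-1)_+$. Its first two moments both equal $\rho/3$, so $c^2+q\le3/\rho$. Lemma A2 applies with
$$h_\rho=4\bar u\big(1-(\bar u/\rho)^{1/4}\big)_+,\qquad \psi_\rho=-h_\rho'=\big(4-5(\bar u/\rho)^{1/4}\big)1\{\bar u<\rho\}.$$
Since $\int J\psi_\rho\ge0$ and $b\le1$, formula (5) gives
$$a\int J+\int J\psi_\rho\ge\sqrt{e\rho/3}.$$

Integrate this against $\rho^{-3/2}d\rho$ over $[a^2,1]$. The function $\Psi=\int_{a^2}^1\psi_\rho\,\rho^{-3/2}d\rho$ has mean zero, so
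$$L\sqrt{e/3}\le2q^{-1/2}+\|\Psi\|_2. \tag{17}$$
The substitution $z=\bar u/\rho$ gives
$$\Psi=\bar u^{-1/2}\big\{H(\min(1,\bar u/a^2))-H(\bar u)\big\},\qquad H(z)=8z^{1/2}-\tfrac{20}3z^{3/4}.$$
Here $H(1)=4/3$, and $0\le H(z)\le8\sqrt z$ on $[0,1]$. Thus $|\Psi|\le\frac43\bar u^{-1/2}+8$ for $\bar u\ge a^2$, and $|\Psi|\le8/a$ otherwise. It follows that $\|\Psi\|_2\le\frac43\sqrt L+16$. Now (17) gives $e\le(\gamma^2+o(1))/L$, uniformly in $J$.

**A sharp inequality.** A case of [15, Theorem 1] states that, for $w\in H^1(\mathbb R^2)$,
$$\Big(\int w^4\Big)^2\le\frac{2}{3\pi}\int|\nabla w|^2\,\Big(\int|w|^3\Big)^2,$$
with equality at $w(x)=(1+|x|^2)^{-1}$. (In this display, $\pi$ is the circle constant.)

Let $\zeta\ge0$ be absolutely continuous on $[0,\infty)$, with compact support and $\int v\zeta'^2<\infty$. Taking $w(x)=\zeta(|x|^2)$ gives
$$\int\zeta^4\le\sqrt{8/3}\,\Big(\int v\zeta'^2\Big)^{1/2}\int\zeta^3.$$
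Also, $\int\zeta^3=-3\int v\zeta^2\zeta'\le3(\int v\zeta'^2)^{1/2}(\int v\zeta^4)^{1/2}$. Together these give
$$\int\zeta^4\le2\sqrt6\,\Big(\int v\zeta'^2\Big)\Big(\int v\zeta^4\Big)^{1/2}. \tag{18}$$

**Lower bound.** Fix $\varepsilon\in(0,1)$, put $\tau=a\varepsilon^2/3$, and take
$$J=J_1+\frac2q\log\frac1{\bar u},\qquad J_1=\min(\bar u^{-1/2},\,1/\tau).$$
Only laws with finite variance matter. Rescale so that $EV^2=1$, and write $\mu=EV\le1$ and $\bar F=1-F$. Let $\zeta=(\bar F^{1/4}-\sqrt\tau)_+$.

By (10), $I_{J_1}(F)=8\int v\zeta'^2$, which is finite. Since $\int v\zeta^4\le\int v\bar F=1/2$, inequality (18) gives $I_{J_1}(F)\ge\gamma\int\zeta^4$.

Where $\bar F\ge a^2/9$, we have $\zeta^4\ge(1-\varepsilon)^4\bar F$. The remaining region contributes at most
$$\int_0^\infty\min(\bar F,a^2/9)\,dv=\int_{1-a^2/9}^1F^{-1}(u)\,du\le\frac a3$$
to $\int\bar F=\mu$, by Cauchy–Schwarz. Hence
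$$I_{J_1}(F)\ge\gamma(1-\varepsilon)^4(\mu-a/3).$$

By Lemma 2 with $k=1$, the logarithmic term contributes at least $4\mu^2/q$ to $I_J(F)$. Using $\int J\ge1$ and $\gamma<3$, we get
$$a\int J+bI_J(F)\ \ge\ b\gamma(1-\varepsilon)^4\mu\Big(1+\frac\mu q\Big)\ \ge\ \frac{b\gamma(1-\varepsilon)^4}{\sqrt{c_F^2+q}}.$$
The last step uses $c_F^2+q=\mu^{-2}-p$ and $(1-p\mu^2)^{-1/2}\le1+\mu/q$.

Finally, $\int J_1^2=1+2\log(1/\tau)$, so $\int J^2=L(1+o(1))$ as $a\to0$. By (5),
$$\inf_Fe_J(F)\ge\frac{\gamma^2(1-\varepsilon)^8(1-o(1))}{L}.$$
Since $\varepsilon$ is arbitrary and $\gamma^2/L=8/(3\log(1/a))$, the theorem follows. ∎
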